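# The Weights for Which Projection Methods for Two Variational Inequalities Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ and $F$ be inverse strongly monotone operators on a separable infinite-dimensional Hilbert space, and consider the variational inequality for $\lambda E+(1-\lambda)F$. Let $\Sigma$ be the set of weights $\lambda\in(0,1)$ for which the anchored inertial projection method converges strongly. Let $\Lambda$ be the set for which the plain projection method does so from every starting point. We determine which sets occur. In general, the possible pairs are exactly those in which $\Sigma$ is an $F_\sigma$ set and $\Lambda$ is an $F_{\sigma\delta}$ subset of it. Every such pair is realized by two gradients whose difference is constant. If the variational inequalities for $E$ and $F$ have a common solution, then $\Sigma=(0,1)$ and the possible sets $\Lambda$ are exactly the $G_\delta$ sets. If, in addition, one operator is angle-bounded, then $\Lambda$ is empty or all of $(0,1)$. For linear operators this condition is exact: every linear $E$ that is not angle-bounded realizes every $G_\delta$ set, with a suitable constraint cone and a suitable linear $F$.

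**MSC:** 47H05, 47H09, 47J20, 47J25

**Keywords:** Variational inequality, projection method, strong convergence, angle-bounded operator, convergence set

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality for $E:H\to H$ asks for a point of
$$VI(C,E)=\{x\in C:\langle Ex,y-x\rangle\ge0\ \ \forall y\in C\}.$$
If $E$ is inverse strongly monotone and a solution exists, the iteration $x_{n+1}=P_C(x_n-\rho Ex_n)$ converges weakly for small $\rho>0$ [11]. Kangtunyakarn [12] treated two such operators together by means of
$$D_\lambda=\lambda E+(1-\lambda)F,\qquad 0<\lambda<1.$$
He proved that if $\Omega:=VI(C,E)\cap VI(C,F)$ is nonempty, then $VI(C,D_\lambda)=\Omega$ for every weight $\lambda$. In 2020, Pakdeerat and Sitthithakerngkiet [14] combined the mapping
$$S_\lambda=P_C(I-\rho D_\lambda)$$
with inertia, an anchor $u$, and a forward-backward step for an inclusion $0\in(A+B)x$. To isolate the weight, we take $A=B=0$. Their algorithm then reads
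$$\begin{cases}z_n=x_n+\phi_n(x_n-x_{n-1}),\\ u_n=\alpha_nu+(1-\alpha_n)z_n,\\ x_{n+1}=S_\lambda u_n,\end{cases}\tag{1.1}$$
where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\phi_n\ge0$ and $\phi_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Without anchor and inertia it becomes
$$x_{n+1}=S_\lambda x_n.\tag{1.2}$$

The weight has no effect on the limit in [14]. This rests on two things, the common solution and the anchor. We ask what happens when either is removed: *for which sets of weights can these methods converge?* Put
$$\Sigma=\{\lambda\in(0,1):VI(C,D_\lambda)\ne\emptyset\},$$
$$\Lambda=\{\lambda\in(0,1):\text{(1.2) converges strongly for every }x_0\in H\}.$$
Theorem 3.1 shows that $\Sigma$ is also the set of weights for which (1.1) converges strongly.

Examples of weak but not strong convergence were given by Genel and Lindenstrauss [7], Baillon [1], Güler [8] and Hundal [10]. Bauschke, Matoušková and Reich [3] gave one for the average of two projections, which is (1.2) with $\lambda=1/2$. Bauschke and Tung [4] recently gave a simpler family of Hundal-type examples. These works do not determine the set of weights at which convergence fails. In the positive direction, Passty [15] transferred strong convergence from a semigroup to proximal iterations with square-summable steps; see [16] for later work. Those comparisons keep the operator fixed, whereas $D_\lambda$ changes with $\lambda$.

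In this paper we answer the question for inverse strongly monotone $E,F$ on a separable infinite-dimensional space.

| Assumption | Possible sets $\Sigma$ | Possible sets $\Lambda$ |
|---|---|---|
| none | all $F_\sigma$ sets | all $F_{\sigma\delta}$ subsets of $\Sigma$ |
| $\Omega\ne\emptyset$ | $(0,1)$ | all $G_\delta$ sets |
| $\Omega\ne\emptyset$, and $E$ or $F$ is angle-bounded | $(0,1)$ | $\emptyset$ and $(0,1)$ |

The first row is realized by gradients of convex functions. In the last row, the other operator needs no further assumption. We also prove that there is no intermediate behavior for linear $E$: if $E$ is not angle-bounded, then this same $E$ produces every $G_\delta$ set in the second row.

The first row is an analogue of the theorem of Hahn [9] and Sierpiński [17], that the convergence sets of sequences of continuous functions are the $F_{\sigma\delta}$ sets. Its $F_\sigma$ part is close in spirit to Klee's description [13] of projections of closed convex sets. Our constructions borrow two devices: successive rotations through coordinate planes, as in [1, 10], and unit vectors with prescribed inner products, as in [4].

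## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $d(x,K)$ for the distance to a set, and $t_+=\max\{t,0\}$. An $F_\sigma$ set is a countable union of closed sets. A $G_\delta$ set is a countable intersection of open sets, and an $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

**Definition 2.1.** An operator $E:H\to H$ is

1. *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Ex-Ey,x-y\rangle\ge\beta\|Ex-Ey\|^2$ for all $x,y$;
2. *angle-bounded* [5] if it is monotone and, for some $\sigma\ge0$,
$$\langle Ex-Ez,y-x\rangle\le\sigma\langle Ey-Ez,y-z\rangle\qquad\forall x,y,z\in H.\tag{2.1}$$

The gradient of a convex function satisfies (2.1) with $\sigma=1$, as follows by adding three gradient inequalities.

Throughout, $E$ and $F$ are inverse strongly monotone on $H$, $\beta$ is a constant valid for both, and $0<\rho<2\beta$. Then $D_\lambda$ is $\beta$-inverse strongly monotone. The mapping $S_\lambda$ is *averaged*, that is, a strict convex combination of $I$ and a nonexpansive mapping, and $\operatorname{Fix}S_\lambda=VI(C,D_\lambda)$; see [2].

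**Lemma 2.2** [12]. *If $\Omega\ne\emptyset$, then $VI(C,D_\lambda)=\Omega$ for all $\lambda\in(0,1)$.*

**Lemma 2.3** [2]. *Let $T:H\to H$ be averaged.*

1. *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*
2. *If $\operatorname{Fix}T\ne\emptyset$, then each orbit $\{T^nx\}$ converges weakly to a fixed point. It converges strongly if and only if $\inf_nd(T^nx,\operatorname{Fix}T)=0$.*

**Lemma 2.4** [6, 18]. *Let $T:H\to H$ be averaged with a fixed point. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the iteration $s_{n+1}=\alpha_nu+(1-\alpha_n)Ts_n$ converges strongly to $P_{\operatorname{Fix}T}u$.*

**Lemma 2.5** [19]. *If $t_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $t_{n+1}\le(1-\alpha_n)t_n+o(\alpha_n)$, then $t_n\to0$.*

**Lemma 2.6** [2]. *Let $h$ be proper, convex and lower semicontinuous. Then $\operatorname{prox}_h$ is averaged, and its fixed points are the minimizers of $h$. The operator $I-\operatorname{prox}_h$ is $1$-inverse strongly monotone and is the gradient of a convex function. For $y^+=\operatorname{prox}_hy$ and all $w$,*
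$$\|y^+-w\|^2\le\|y-w\|^2+2\big(h(w)-h(y^+)\big).\tag{2.2}$$

## 3. Main Results

We first find the restrictions on $\Sigma$ and $\Lambda$.

**Theorem 3.1.**

1. *If $\lambda\in\Sigma$, every sequence generated by (1.1) converges strongly to $P_{VI(C,D_\lambda)}u$. If $\lambda\notin\Sigma$, none converges strongly.*
2. *$\Sigma$ is an $F_\sigma$ set, and $\Lambda\subset\Sigma$.*
3. *If $H$ is separable, then $\Lambda$ is an $F_{\sigma\delta}$ set. If also $\Omega\ne\emptyset$, then $\Sigma=(0,1)$ and $\Lambda$ is a $G_\delta$ set.*

*Proof.* (1) Let $\lambda\in\Sigma$. Put $s_1=u_1$ and $s_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})S_\lambda s_n$. Then
$$\|u_{n+1}-s_{n+1}\|\le(1-\alpha_{n+1})\|u_n-s_n\|+o(\alpha_{n+1}).$$
By Lemmas 2.4 and 2.5, $u_n$ converges to the stated point, and so does $x_{n+1}=S_\lambda u_n$. Conversely, if $x_n\to x$, then $u_n\to x$ and $x=S_\lambda x$.

(2) Suppose that $\lambda_i\to\lambda\in(0,1)$ and $x_i=S_{\lambda_i}x_i$ with $\|x_i\|\le m$. Then
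$$\|x_i-S_\lambda x_i\|\le\rho|\lambda_i-\lambda|\,\|Ex_i-Fx_i\|\to0.$$
By Lemma 2.3, $S_\lambda$ has a fixed point of norm at most $m$. The weights with this property thus form a relatively closed set, and $\Sigma$ is the union of these sets over $m\in\mathbb N$. Finally, a strong limit of (1.2) is a fixed point, so $\Lambda\subset\Sigma$.

(3) Let $\{y_i\}$ be dense in $H$. Since $S_\lambda$ is nonexpansive, all its orbits are Cauchy as soon as those of the $y_i$ are. Hence
$$\Lambda=\bigcap_{i,l}\bigcup_n\bigcap_m\{\lambda:\|S_\lambda^{n+m}y_i-S_\lambda^ny_i\|\le1/l\}.$$
Each map $\lambda\mapsto S_\lambda^ny_i$ is continuous, so this is an $F_{\sigma\delta}$ set. If $\Omega\ne\emptyset$, Lemmas 2.2 and 2.3 give $\Sigma=(0,1)$ and
$$\Lambda=\bigcap_{i,l}\bigcup_n\{\lambda:d(S_\lambda^ny_i,\Omega)<1/l\},$$
which is a $G_\delta$ set. ∎

Without a common solution there are no further restrictions.

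**Theorem 3.2.** *Let $H$ be separable and infinite-dimensional. Let $\Lambda_0\subset\Sigma_0\subset(0,1)$, where $\Sigma_0$ is an $F_\sigma$ set and $\Lambda_0$ is an $F_{\sigma\delta}$ set. There are $1$-inverse strongly monotone gradients $E,F$ of convex functions such that:*

1. *each of $E,F$ has a zero, and $E-F$ is constant;*
2. *for $C=H$ and $\rho=1$, we have $\Sigma=\Sigma_0$ and $\Lambda=\Lambda_0$.*

*If $\Lambda_0=\Sigma_0$, the same holds with $H=\mathbb R^2$.*

*Proof.* **Step (I): Construction.** Choose closed sets $K_{ik}\subset\mathbb R$ ($i\ge0$, $k\ge1$), increasing in $k$ and containing $\{0,1\}$, with
$$\Sigma_0\cup\{0,1\}=\bigcup_kK_{0k},\qquad\Lambda_0\cup\{0,1\}=\bigcap_{i\ge1}\bigcup_kK_{ik}.$$
In $L=L^2(0,\infty)$, take the unit vectors $p_k(\theta)=\sqrt{2k}\,e^{-k\theta}$. Put $v_k=p_k-p_{k+1}$ and $\kappa_k=\frac12\|v_k\|^2$. From $\langle p_j,p_k\rangle=2\sqrt{jk}/(j+k)$ we get
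$$\langle v_j,p_k\rangle\le0\ \ (j<k),\qquad\langle v_k,p_k\rangle=\kappa_k,\qquad0<\kappa_k\le(2k+1)^{-2},\tag{3.1}$$
and $\|p_k-p_l\|\to\sqrt2$ as $l\to\infty$. Define
$$\varepsilon_1=\tfrac12,\qquad\varepsilon_{k+1}=\varepsilon_k\sqrt{\kappa_k},\qquad c_{ik}(\tau)=\varepsilon_k\min\{1,d(\tau,K_{ik})\}.$$

Identify $H$ with $\mathbb R\oplus\mathbb R\oplus L\oplus L\oplus\cdots$. Write its points as $(t,\xi)$, where $\xi=(s,x^1,x^2,\dots)$. On the closed convex set
$$X=\{\xi:s\ge0,\ \|x^i\|\le2^{-i}\ \forall i\},$$
the functions $g_{0k}(\xi)=(1-s/k)_+$ and $g_{ik}(\xi)=\langle v_k,x^i\rangle_+$ ($i\ge1$) are continuous and convex, with values in $[0,1]$. Put
$$\psi_\tau(\xi)=\sup_{i,k}c_{ik}(\tau)^2g_{ik}(\xi),\qquad h(t,\xi)=\sup_{\tau\in\mathbb R}\{2\tau t-\tau^2+\psi_\tau(\xi)\}$$
for $\xi\in X$, and $h=+\infty$ otherwise. Then $h$ is proper, convex and lower semicontinuous. With $e=(1,0)$, let
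$$F=I-\operatorname{prox}_h,\qquad E=F-2e,\qquad h_\lambda(t,\xi)=h(t,\xi)-2\lambda t+\lambda^2.$$
For $\lambda\in[0,1]$,
$$S_\lambda(y+2\lambda e)=\operatorname{prox}_h(y+2\lambda e)+2\lambda e=\operatorname{prox}_{h_\lambda}(y)+2\lambda e.$$
It therefore suffices to study the iteration $y_{n+1}=\operatorname{prox}_{h_\lambda}y_n$.

**Step (II): $\Sigma=\Sigma_0$.** Each $c_{ik}$ is $\frac12$-Lipschitz, so $\psi_\tau\le2\psi_{\tau'}+\frac12(\tau-\tau')^2$. Also, for $\xi\in X$,
$$h_\lambda(t,\xi)=(t-\lambda)^2+\sup_\tau\{\psi_\tau(\xi)-(t-\tau)^2\}.$$
Taking $\tau=t$ for the lower bound, we obtain
$$h_\lambda(t,\xi)\ge\tfrac12\big((t-\lambda)^2+\psi_\lambda(\xi)\big),\qquad h_\lambda(\lambda,\xi)\le2\psi_\lambda(\xi).\tag{3.2}$$
Since $\psi_\lambda(s,0,0,\dots)\le\sup_{k>s}\varepsilon_k^2\to0$ as $s\to\infty$, we have $\inf h_\lambda=0$. The set of minimizers is thus
$$Z_\lambda=\{\lambda\}\times\{\xi\in X:\psi_\lambda(\xi)=0\}.$$
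It is nonempty exactly when, for some $s$, we have $\lambda\in K_{0k}$ for all $k>s$. This means $\lambda\in\Sigma_0\cup\{0,1\}$. Hence $\Sigma=\Sigma_0$, and both $E$ and $F$ have zeros.

Omitting the coordinates $x^i$ proves the assertion about $\mathbb R^2$, where weak and strong convergence coincide.

**Step (III): $\Lambda_0\subset\Lambda$.** Let $\lambda\in\Lambda_0$. An orbit $y_n=(t_n,s_n,x_n^1,\dots)$ converges weakly to some $(\lambda,\bar s,\bar x^1,\dots)\in Z_\lambda$. For each $i\ge1$, only finitely many $k$ satisfy $\lambda\notin K_{ik}$. Let $W_i$ be the span of the corresponding $v_k$, and let
$$C_i=\{x\in L:\langle v_k,x\rangle\le0\text{ for these }k\}.$$
Then $\bar x^i\in C_i$, and so $x_n^i-P_{W_i}(x_n^i-\bar x^i)\in C_i$. Since $W_i$ is finite-dimensional, $d(x_n^i,C_i)\to0$.

For $n\ge1$ we have $\|x_n^i\|\le2^{-i}$. As $0\in C_i$, both $\|P_{C_i}x_n^i\|$ and $d(x_n^i,C_i)$ are at most $2^{-i}$. Thus $(\lambda,\bar s,P_{C_1}x_n^1,P_{C_2}x_n^2,\dots)$ lies in $Z_\lambda$, and its distance to $y_n$ tends to zero by dominated convergence. Lemma 2.3 gives strong convergence.

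**Step (IV): $\Lambda\subset\Lambda_0$.** Let $\lambda\in\Sigma_0\setminus\Lambda_0$. Choose $i\ge1$ such that $\lambda\notin K_{ik}$ for all $k$. Put $r=2^{-i}$ and $b_k=c_{ik}(\lambda)^2$, so that $0<b_{k+1}\le\kappa_kb_k$. Choose $s_*\ge0$ with $\lambda\in K_{0k}$ for all $k>s_*$. Let $w_k$ be the point with $t=\lambda$, $s=s_*$, $x^i=rp_k$, and all other coordinates zero. By (3.1) and (3.2),
$$h_\lambda(w_k)\le2r\sup_{j\ge k}b_j\langle v_j,p_k\rangle_+\le2rb_k\kappa_k=:m_k.$$
If $h_\lambda(y)\le m_k$, then (3.2) shows that the coordinate $x^i$ of $y$ satisfies $\langle v_k,x^i\rangle\le4r\kappa_k$. Hence
$$\|y-w_{k+1}\|^2-\|y-w_k\|^2=2r\langle v_k,x^i\rangle\le8r^2\kappa_k.\tag{3.3}$$

Choose $k_0$ with $\sum_{k\ge k_0}(2m_k+8r^2\kappa_k)\le r^2/4$, and start at $y_0=w_{k_0}$. Summing (2.2) with $w\in Z_\lambda$ gives $h_\lambda(y_n)\to0$. So we may put $n_{k_0}=0$ and let $n_{k+1}$ be the first $n>n_k$ with $h_\lambda(y_n)\le m_k$.

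By (2.2), the squared distance to $w_k$ does not increase between $n_k$ and $n_{k+1}$, except by at most $2m_k$ in the last step. Together with (3.3), this gives
$$\|y_{n_{k+1}}-w_{k+1}\|^2\le\|y_{n_k}-w_k\|^2+2m_k+8r^2\kappa_k.$$
Therefore $\|y_{n_k}-w_k\|\le r/2$ for all $k\ge k_0$. Since $\|w_k-w_l\|\to\sqrt2\,r$ as $l\to\infty$, the orbit is not Cauchy. ∎

Gradients behave very differently when a common solution exists.

**Theorem 3.3.** *Suppose that $\Omega\ne\emptyset$ and that $E$ or $F$ is angle-bounded. If all orbits of (1.2) converge strongly for one pair $(\lambda,\rho)\in(0,1)\times(0,2\beta)$, then they do so for every such pair.*

*Proof.* By symmetry, assume that $E$ is angle-bounded. Let $(\mu,\rho')$ be a pair for which all orbits converge strongly, and let $\{x_n\}$ be an orbit for $(\lambda,\rho)$. It converges weakly to a point of $\Omega$, which we translate to $0$. Below, $M$ denotes varying constants that depend only on $\beta,\sigma$ and the two pairs.

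**Step (I): An energy estimate.** Put
$$a_n=Ex_n-E0,\qquad b_n=Fx_n-F0,\qquad d_n=\lambda a_n+(1-\lambda)b_n,$$
$$\nu_n=\rho^{-1}(x_n-x_{n+1})-d_n.$$
The characterization of $P_C$ gives
$$\langle\nu_n,y-x_{n+1}\rangle\le\langle D_\lambda0,y-x_{n+1}\rangle\qquad\forall y\in C.\tag{3.4}$$
Taking $y=0$ and using $0\in\Omega$, we get
$$\langle\nu_n,x_{n+1}\rangle\ge\langle D_\lambda0,x_{n+1}\rangle\ge0.\tag{3.5}$$
Squaring the identity $x_{n+1}+\rho\nu_n=x_n-\rho d_n$ yields
$$\|x_{n+1}\|^2+2\rho\langle\nu_n,x_{n+1}\rangle+\rho^2\|\nu_n\|^2\le\|x_n\|^2-\rho(2-\rho/\beta)\langle d_n,x_n\rangle.$$
Hence the sum of nonnegative terms
$$\mathcal E_n=\langle a_n,x_n\rangle+\langle b_n,x_n\rangle+\langle\nu_n,x_{n+1}\rangle+\|\nu_n\|^2$$
satisfies
$$\sum_n\mathcal E_n\le M\|x_0\|^2,\qquad\|x_{n+1}-x_n\|^2\le M\mathcal E_n.\tag{3.6}$$
The same estimates hold for any orbit $\{y_k\}$ for $(\mu,\rho')$. We mark its quantities by primes.

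**Step (II): A cross estimate.** Let $h=\rho(1-\lambda)$ and
$$v_n=\frac{x_n-x_{n+1}}h=b_n+\frac{\lambda a_n+\nu_n}{1-\lambda}.$$
Define $h'$ and $v_k'$ in the same way. We claim that, for all $n$ and $k$,
$$\langle v_n,y_k\rangle+\langle v_k',x_n\rangle\le M(\mathcal E_n+\mathcal E_k').\tag{3.7}$$

The terms $b_n$ and $b_k'$ both have coefficient one, and monotonicity of $F$ gives
$$\langle b_n,y_k\rangle+\langle b_k',x_n\rangle\le\mathcal E_n+\mathcal E_k'.$$
The remaining terms can be bounded separately. By (2.1), $\langle a_n,y_k\rangle\le\mathcal E_n+\sigma\mathcal E_k'$. Since $0\in\Omega$, the numbers $\langle E0,y_{k+1}\rangle$ and $\langle F0,y_{k+1}\rangle$ are nonnegative. So (3.4) and (3.5) give
$$\langle\nu_n,y_{k+1}\rangle\le\mathcal E_n+\langle D_\lambda0,y_{k+1}\rangle\le\mathcal E_n+M\langle D_\mu0,y_{k+1}\rangle\le\mathcal E_n+M\mathcal E_k'.$$
Also $|\langle\nu_n,y_k-y_{k+1}\rangle|\le M(\mathcal E_n+\mathcal E'_k)$ by (3.6). Exchanging the two orbits bounds the terms with $a_k'$ and $\nu_k'$. This proves (3.7).

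**Step (III): Comparison.** Fix $N$, and start the second orbit at $y_0=\theta x_N$, where $\theta>0$. Let $X,Y$ be the piecewise affine curves with $X(mh)=x_{N+m}$ and $Y(kh')=y_k$. While they traverse the segments issuing from $x_n$ and $y_k$, (3.6) and (3.7) give
$$-\frac d{dt}\langle X,Y\rangle\le\langle v_n,y_k\rangle+\langle v_k',x_n\rangle+(h+h')\|v_n\|\|v_k'\|\le M(\mathcal E_n+\mathcal E_k').$$
As $t\to\infty$, $X(t)\rightharpoonup0$ and $Y(t)$ converges strongly, so $\langle X(t),Y(t)\rangle\to0$. Integrating, and applying (3.6) to $\{y_k\}$, we obtain
$$\theta\|x_N\|^2\le M_1\Big(\sum_{n\ge N}\mathcal E_n+\theta^2\|x_N\|^2\Big),$$
with $M_1$ independent of $N$ and $\theta$. The choice $\theta=1/(2M_1)$ gives $\|x_N\|^2\le4M_1^2\sum_{n\ge N}\mathcal E_n\to0$. ∎

Both alternatives occur: $\Lambda=(0,1)$ for $E=F=I$, and $\Lambda=\emptyset$ for the averaged projections of [3].

**Corollary 3.4.** *For any inverse strongly monotone $E,F$, the set $\Lambda$ does not depend on $\rho\in(0,2\beta)$. In particular, Theorem 3.2 holds for every $\rho\in(0,2)$.*

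*Proof.* For $\lambda\in\Sigma$, apply Theorem 3.3 to the pair of operators $(0,D_\lambda)$. Its iteration mappings are $P_C(I-\rho'(1-\mu)D_\lambda)$, and $\rho'(1-\mu)$ takes every value in $(0,2\beta)$. ∎

We now show that angle-boundedness is the exact condition for linear operators. For a bounded linear monotone $E$, put
$$K=\tfrac12(E-E^*),\qquad R=\tfrac12(E+E^*),\qquad|x|=\langle Ex,x\rangle^{1/2}.$$
Then $|\cdot|$ is a seminorm and $|\langle Rx,y\rangle|\le|x||y|$. Call $x$ and $y$ *independent* if $\langle x,y\rangle=\langle Ex,y\rangle=\langle Ey,x\rangle=0$.

**Lemma 3.5.** *Let $E$ be bounded, linear and inverse strongly monotone, but not angle-bounded. Let $Y\subset H$ be finite and let $\varepsilon>0$. Among the vectors independent of every element of $Y$ there are:*

1. *orthogonal vectors $p,q$ with $\langle Kq,p\rangle=1$ and $|p|^2+|q|^2\le\varepsilon$;*
2. *a unit vector $g$ with $|g|^2\le\varepsilon$.*

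*Proof.* The vectors independent of $Y$ form a subspace $W$ of finite codimension. Since $\|Ex\|^2\le|x|^2/\beta$ and $\|Rx\|^2\le\|R\||x|^2$, there is a constant $c$ with
$$|\langle Kx,y\rangle|\le c|x|\|y\|,\qquad|\langle Kx,y\rangle|\le c\|x\||y|.\tag{3.8}$$

Suppose that $|\langle Kx,y\rangle|\le M|x||y|$ on $W$. By (3.8), this form is separately continuous for $|\cdot|$. The inequality therefore extends to the closure $\overline W$ of $W$ in $(H,|\cdot|)$. Let $\pi$ be the projection along $\overline W$ onto an algebraic complement. It factors through the finite-dimensional normed space $(H,|\cdot|)/\overline W$. Hence $\|\pi x\|\le c'|x|$, and so $|x-\pi x|\le c''|x|$.

Decompose $x$ and $y$ by $\pi$, and use (3.8) for the terms containing $\pi x$ or $\pi y$. This gives $|\langle Ex,y\rangle|\le M'|x||y|$ on all of $H$. But then $\langle Ex,y-x\rangle\le\frac14M'^2|y|^2$, so $E$ is angle-bounded, a contradiction.

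Thus there are $p,q\in W$ with $\langle Kq,p\rangle=1$ and $|p||q|\le\varepsilon/2$. Both seminorms are positive by (3.8), and we rescale to make them equal. Now replace the pair by
$$(p\cos\theta+q\sin\theta,\ -p\sin\theta+q\cos\theta).$$
This preserves $\langle Kq,p\rangle$ and $|p|^2+|q|^2$. The inner product of the two vectors has opposite values at $\theta=0$ and $\theta=\pi/2$, so it vanishes for some $\theta$. This proves (1).

Finally, $1\le c|q|\|p\|$ by (3.8). Hence $g=p/\|p\|$ satisfies $|g|\le c|p||q|\le c\varepsilon/2$. As $\varepsilon$ is arbitrary, (2) follows. ∎

**Theorem 3.6.** *Let $E$ be bounded, linear and inverse strongly monotone, but not angle-bounded. Let $G\subset(0,1)$ be a $G_\delta$ set. There are a closed convex cone $C$, generated by an orthonormal sequence, and a compact linear inverse strongly monotone operator $F$, such that $\Omega=\{0\}$ and $\Lambda=G$.*

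*Proof.* The iteration will rotate a unit vector from each coordinate to the next. Infinitely many gates are placed along the way, each closed for one interval of weights.

**Step (I): The intervals.** We find intervals
$$J_k=[c_k-\delta_k,c_k+\delta_k],\qquad J_k^*=[c_k-3\delta_k,c_k+3\delta_k]\subset(0,1)$$
such that each point of $G$ lies in infinitely many $J_k$, and each point outside $G$ lies in only finitely many $J_k^*$.

Write $G=\bigcap U_i$, with $U_i\subset(0,1)$ nonempty, open and decreasing. For each $i$ and $l\ge1$, cover the compact set
$$\{t:2^{-l-1}\le d(t,\mathbb R\setminus U_i)\le2^{-l}\}$$
by finitely many intervals centered in it, of radius $2^{-l-3}$. For fixed $i$, these intervals cover $U_i$. Their triples lie in $U_i$, and no point lies in infinitely many of the triples. An enumeration over all $i$ has the required properties.

Put $t_k^\pm=c_k\pm2\delta_k$ and $\eta_k=2^{-k}\delta_k$.

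**Step (II): The cone and the operator.** We use a directed graph with levels $j=1,2,\dots$, and integers $j_k\ge j_{k-1}+3$, where $j_0=-1$. Level $j_k+1$ has two vertices, denoted $a_k^\pm$. Every other level has one vertex, and that of level $j_k$ is denoted $a_k$. An edge leads from each vertex of level $j$ to each vertex of level $j+1$. The edges $a_k\to a_k^\pm$ are *gate edges*, and the others are *ordinary*. Put
$$\omega_j=2^{-j^2}\ \ (j\notin\{j_k\}),\qquad\omega_{j_k}=2^{-(j_k+1)^2}/\eta_k.$$
For a vertex $a$ of level $j$, put $\Delta_a=4^{-(j-1)^2}$.

We make the following choices successively for $k=1,2,\dots$. Each new pair or vector is taken independent of all vectors chosen before it.

- Choose two pairs $(p_k^-,q_k^-)$ and $(p_k^+,q_k^+)$ by Lemma 3.5(1), with $\varepsilon=\eta_k^2$.
- Choose $j_k$ so large that $\omega_{j_k}\le2^{-j_k^2}$ and $\omega_{j_k}\sum_\pm(\|p_k^\pm\|^2+\|q_k^\pm\|^2)\le1$.
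- For each new vertex $a$ of level at most $j_k+1$, choose a unit vector $g_a$ with $|g_a|^2\le\Delta_a$.

Define
$$f_{a_k}=\sqrt{\omega_{j_k}}\,(p_k^-+p_k^+)+\theta_kg_{a_k},\qquad f_{a_k^\pm}=\pm\sqrt{\omega_{j_k}}\,(1-t_k^\pm)q_k^\pm+\theta_k^\pm g_{a_k^\pm},$$
where $\theta_k,\theta_k^\pm\in[0,1]$ make the norms equal to one. Put $f_a=g_a$ at all other vertices. The family $\{f_a\}$ is orthonormal. Let $C$ be the closed convex cone that it generates, so that
$$P_Cx=\sum_a\langle x,f_a\rangle_+f_a.$$

Give an ordinary edge leaving level $j$ the speed $w_\lambda=(1-\lambda)\omega_j$. Give the gate edge $a_k\to a_k^\pm$ the speed $w_\lambda=\pm(\lambda-t_k^\pm)\omega_{j_k}$. These speeds are affine in $\lambda$, and by construction $\langle Kf_a,f_b\rangle=w_1$ for every edge $b\to a$.

Define $F$ on the closed span of $\{f_a\}$ by the matrix entries
$$\langle Ff_a,f_a\rangle=\Delta_a,\qquad\langle Ff_a,f_b\rangle=w_0=-\langle Ff_b,f_a\rangle\quad(b\to a),$$
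with all other entries zero. Let $F=0$ on the orthogonal complement. Each row and column has at most four nonzero entries, and those in column $a$ have modulus at most $\Delta_a^{1/2}$. Hence $F$ is Hilbert–Schmidt, and
$$\|Fx\|^2\le16\sum_a\Delta_a\langle x,f_a\rangle^2=16\langle Fx,x\rangle.$$
If $x\in VI(C,F)$, then $\langle Fx,x\rangle\le0$, so $x=0$. Thus $\Omega=\{0\}$, and every orbit of (1.2) converges weakly to $0$.

The off-diagonal entries of $D_\lambda$ vanish except along edges. For an edge $b\to a$,
$$\langle D_\lambda f_a,f_b\rangle=w_\lambda+s,\qquad\langle D_\lambda f_b,f_a\rangle=-w_\lambda+s,\tag{3.9}$$
where $s=\lambda\langle Rf_a,f_b\rangle$. Here $s=0$ on ordinary edges, and $|s|\le\eta_k^2\omega_{j_k}\le\delta_k\omega_{j_k}$ on the edges of gate $k$. The diagonal entries satisfy
$$\langle D_\lambda f_a,f_a\rangle\le\Delta_a+\begin{cases}2\eta_k2^{-(j_k+1)^2},&a\in\{a_k,a_k^-,a_k^+\},\\0,&\text{otherwise.}\end{cases}\tag{3.10}$$

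**Step (III): $G\subset\Lambda$.** Suppose that $\lambda\in J_k$. Both edges of gate $k$ have $w_\lambda\le-\delta_k\omega_{j_k}$. By (3.9), $\langle D_\lambda f_b,f_a\rangle\ge0$ whenever $b$ has level at most $j_k$ and $a$ has level greater than $j_k$.

Let $\Pi_k$ be the projection onto the closed span of the $f_a$ of level greater than $j_k$. For $x\in C$ and such a vertex $a$,
$$0\le\langle S_\lambda x,f_a\rangle\le\langle(I-\rho D_\lambda)\Pi_kx,f_a\rangle_+.$$
Since $I-\rho D_\lambda$ is nonexpansive, $\|\Pi_kS_\lambda x\|\le\|\Pi_kx\|$. Thus every orbit satisfies $\|\Pi_kx_n\|\le\|\Pi_kx_1\|$ for $n\ge1$.

The remaining finitely many coordinates of $x_n$ tend to zero, so $\limsup_n\|x_n\|\le\|\Pi_kx_1\|$. If $\lambda\in G$, this holds for infinitely many $k$. Hence $x_n\to0$.

**Step (IV): $\Lambda\subset G$.** Let $\lambda\in(0,1)\setminus G$. For all large $k$, one edge of gate $k$ has speed at least $\delta_k\omega_{j_k}$, and the other has speed at most $-\delta_k\omega_{j_k}$. Follow the path that takes the first of these edges at each gate. For large $j$, let $e_j$ be its vector at level $j$, and let $V_j>0$ be the speed of its edge from level $j$ to level $j+1$. Put
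$$d_j=\langle D_\lambda e_j,e_j\rangle,\qquad\xi_j=d_j+d_{j+1}+4\omega_{j+1}.$$

We claim that
$$\sum_j(\xi_j/V_j+V_j)<\infty.\tag{3.11}$$
We have $(1-\lambda)2^{-(j+1)^2}\le V_j\le2^{-j^2}$. This handles $\sum V_j$ and the terms $\Delta_a$ in (3.10). The additional term in (3.10) enters $\xi_j$ only for $|j-j_k|\le1$. For these $j$ we have $V_j\ge(1-\lambda)2^{-(j_k+1)^2}$, so the total contribution is $O(\sum\eta_k)$. Finally, $\omega_{j+1}/V_j$ is at most $2^{-2j-1}/(1-\lambda)$ on an ordinary edge, and at most $2^{-k}$ at gate $k$. This proves (3.11).

For $\theta\in[0,\pi/2]$, put $y(\theta)=\cos\theta\,e_j+\sin\theta\,e_{j+1}$. We read the coordinates of $D_\lambda y(\theta)$ from (3.9).

- Along $e_j,e_{j+1}$ they equal those of $-V_jy'(\theta)$, up to an error of norm at most $d_j+d_{j+1}$. Indeed, the symmetric part of this $2\times2$ block is positive semidefinite, with that trace.
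- At all other vertices of level at most $j+1$ they are nonnegative. This uses the signs of the two gate speeds and the bound on $s$.
- At level $j+2$ they have total norm at most $4\omega_{j+1}$, and beyond that level they vanish.

The projection $P_C$ removes the contributions in the second group. Hence
$$\|S_\lambda y(\theta)-P_C\big(y(\theta)+\rho V_jy'(\theta)\big)\|\le\rho\xi_j.$$
If $\theta+\rho V_j\le\pi/2$, then $y(\theta+\rho V_j)\in C$, and Taylor's formula gives
$$\|S_\lambda y(\theta)-y(\theta+\rho V_j)\|\le\rho\xi_j+\tfrac12\rho^2V_j^2.$$
Let $N_j=\lfloor\pi/(2\rho V_j)\rfloor$. Since $S_\lambda$ is nonexpansive, the errors add, and
$$\|S_\lambda^{N_j}e_j-e_{j+1}\|\le2\xi_j/V_j+2\rho V_j.$$
By (3.11), we can choose $m$ so that these bounds sum to at most $1/2$ over $j\ge m$. Then
$$\|S_\lambda^{N_m+\cdots+N_{j-1}}e_m-e_j\|\le\tfrac12\qquad\forall j>m.$$
So the orbit of $e_m$ does not converge strongly to its weak limit $0$. ∎

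Theorems 3.1, 3.3 and 3.6 give the following dichotomy.

**Corollary 3.7.** *Let $H$ be separable, and fix a bounded linear inverse strongly monotone operator $E$. Let $C$ and the inverse strongly monotone operator $F$ vary, subject to $\Omega\ne\emptyset$. If $E$ is angle-bounded, then $\Lambda$ is always $\emptyset$ or $(0,1)$. Otherwise, the sets $\Lambda$ that occur are exactly the $G_\delta$ subsets of $(0,1)$.*

## 4. Examples

**Example 4.1.** Let $H=\mathbb R$, as in the experiments of [14], and suppose that both variational inequalities are solvable. If they have a common solution, then $\Sigma=(0,1)$ by Lemma 2.2. Otherwise, by symmetry, take $p\in VI(C,E)$ and $q\in VI(C,F)$ with $p<q$.

Either $q=\max C$, or $Fq\ge0$ and $Eq\ge Ep\ge0$. In both cases $S_\lambda q\le q$. Similarly $S_\lambda p\ge p$, so $S_\lambda$ has a fixed point. Hence $\Sigma=\Lambda=(0,1)$ on the line.

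In the plane, by contrast, Theorem 3.2 gives two solvable problems for which (1.1) converges exactly when $\lambda$ is rational.

**Example 4.2.** Regard the complex space $\ell^2$ as a real Hilbert space. Let $C=H$ and
$$(Ex)_k=\frac{x_k-1/k}{1+\mathrm ik},\qquad(Fx)_k=\frac{x_k}{1-\mathrm ik}.$$
Both operators are $1$-inverse strongly monotone, and each has a zero. The equation $D_\lambda x=0$ forces
$$x_k=\frac{\lambda(1-\mathrm ik)}{k\big(1+\mathrm i(1-2\lambda)k\big)}.$$
This is $O(1/k)$ when $\lambda\ne\frac12$, and it tends to $-\mathrm i/2$ when $\lambda=\frac12$. Thus (1.1) converges strongly for every weight except $\lambda=\frac12$.

**Example 4.3.** On the same space, let $(Ex)_k=x_k/(1+\mathrm ik)$. If $x$ is the $k$th unit vector and $y=-\mathrm ix$, then
$$\langle Ex,y-x\rangle=(k-1)\langle Ey,y\rangle.$$
So $E$ is not angle-bounded. By Theorem 3.6, there are a cone $C$ and a linear $F$ with $\Omega=\{0\}$ for which $\Lambda$ is the set of irrational weights.

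The rational weights do not form a $G_\delta$ set, so they cannot equal $\Lambda$ in a separable space when a common solution exists. Without a common solution they can, even with $\Sigma=(0,1)$, by Theorem 3.2.

## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

[4] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829 (2026).

[5] H. Brézis and F. E. Browder, *Nonlinear integral equations and systems of Hammerstein type*, Adv. Math. **18** (1975), 115–147.

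[6] C. E. Chidume and C. O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl. **318** (2006), 288–295.

[7] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[8] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[9] H. Hahn, *Über die Menge der Konvergenzpunkte einer Funktionenfolge*, Arch. Math. Phys. **28** (1919), 34–45.

[10] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[11] H. Iiduka, W. Takahashi and M. Toyoda, *Approximation of solutions of variational inequalities for monotone mappings*, Panamer. Math. J. **14** (2004), 49–61.

[12] A. Kangtunyakarn, *A new iterative scheme for fixed point problems of infinite family of κ-pseudo contractive mappings, equilibrium problem, variational inequality problems*, J. Global Optim. **56** (2013), 1543–1562.

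[13] V. Klee, *Some characterizations of convex polyhedra*, Acta Math. **102** (1959), 79–107.

[14] N. Pakdeerat and K. Sitthithakerngkiet, *Approximating methods for monotone inclusion and two variational inequality problems*, Bangmod Int. J. Math. Comp. Sci. **6** (2020), 71–89.

[15] G. B. Passty, *Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing*, Houston J. Math. **7** (1981), 103–110.

[16] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal. **17** (2010), 1113–1163.

[17] W. Sierpiński, *Sur l'ensemble des points de convergence d'une suite de fonctions continues*, Fund. Math. **2** (1921), 41–49.

[18] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. **135** (2007), 99–106.

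[19] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
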